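# The Cost of Price Impact in Financial Markets with Integrated Variance Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon investment and consumption in markets driven by an integrated variance clock, when rebalancing at speed $u$ costs a fraction $\varepsilon|u|^p/p$ of wealth per unit of calendar time, $p\in(1,2]$. The interest rate, impatience rate and excess return per unit variance are constant, the Merton weight lies in $(0,1)$, and only rebalancing is charged. For logarithmic utility, any correlation and any continuous clock with finite discounted mean, we determine the utility loss up to constant factors through an ordinary differential equation driven by realised variance. The classical rate $\varepsilon^{2/(p+2)}$ holds if and only if a spot volatility exists and has a finite discounted moment of order $6p/(p+2)$. For quadratic costs we also obtain the exact coefficient of $\sqrt\varepsilon$, with no regularity imposed on the volatility. In Volterra Heston models we find the exact order of the loss in terms of the kernel. For quadratic costs and the fractional kernel with Hurst index $h$, it is $\sqrt\varepsilon$ for $h>0$, $\sqrt{\varepsilon\log(1/\varepsilon)}$ for $h=0$, and $\varepsilon^{(2h+1)/(2h+2)}$ for $h<0$. At zero correlation, these three orders also hold for power utility with risk aversion above one.

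## 1 Introduction

Portfolio choice with small price impact is usually described in terms of a spot volatility $\sigma$. Under quadratic costs of size $\varepsilon$, the agent trades towards the frictionless portfolio at a relative speed proportional to $\sigma_t/\sqrt\varepsilon$. When the target is a constant weight, the resulting utility loss is proportional to
$$\sqrt\varepsilon\;\mathbb E\left[\int_0^\infty e^{-\delta t}\sigma_t^3\,dt\right].\tag{1.1}$$
This is the square-root law of Guasoni and Weber [7] and Moreau, Muhle-Karbe and Soner [11], written for a logarithmic investor with impatience rate $\delta$.

Abi Jaber, Gutekunst, Herdegen and Hobson [2] recently showed that the frictionless investment-consumption problem needs no spot volatility. In their integrated variance clock (IVC) models, returns are driven by a local martingale whose quadratic variation $U$ may be singular. The same backward equation describes the solution for absolutely continuous and for singular clocks, and rough and hyper-rough Heston models are treated alike.

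This raises the question of whether the existence of a spot volatility matters to an investor at all. Price impact is a natural test, because it involves both clocks of the model. The portfolio drifts away from its target in variance time, but the speed at which it is brought back is measured in calendar time. Neither the classical trading speed nor (1.1) makes sense for a singular clock. We ask what replaces them.

### Our contributions

Throughout, the coefficients other than the clock are constant, the Merton weight lies in $(0,1)$, and costs of power $p\in(1,2]$ are charged on rebalancing only.

The first contribution is a non-asymptotic estimate for logarithmic utility (Theorem 3.3). It holds for any correlation and any continuous clock with finite discounted mean. For quadratic costs, the loss is comparable to
$$\mathbb E\left[\int_0^\infty e^{-\delta t}a_t\,dU_t\right],\qquad\text{where}\quad da_t=(1-a_t)\,dU_t-\frac{a_t^2}{\varepsilon}\,dt.$$
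The upper bound comes from the classical trading rule, with $\sigma_t$ replaced by $a_t/\sqrt\varepsilon$. This quantity is computed from realised variance alone.

The second contribution, in the same setting, is the exact range of validity of the classical rate (Theorem 3.6). For quadratic costs, the loss is $O(\sqrt\varepsilon)$ if and only if a spot volatility exists and (1.1) is finite. The classical constant is then correct, even if $\sigma$ is discontinuous or vanishes.

The third contribution is the exact order of the loss in Volterra Heston models (Theorem 4.1). For logarithmic utility, the classical rate holds precisely when the kernel is locally square-integrable. For fractional kernels there is a phase transition at $h=0$. The exponent does not depend on $h$ in the rough regime, and it decreases to zero across the hyper-rough regime. At zero correlation, and for kernels with at most a power singularity, we obtain the same order for power utility with $R>1$.

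### Related literature

Trading towards a target at a speed proportional to volatility goes back to Almgren and Chriss [3]. Guasoni and Weber [7, 8] study linear and non-linear price impact in the Black-Scholes model. Moreau, Muhle-Karbe and Soner [11] treat quadratic costs in Markovian diffusion models. Cayé, Herdegen and Muhle-Karbe [6] obtain the rate $\varepsilon^{2/(p+2)}$ for non-Markovian Itô dynamics. Cai, Rosenbaum and Tankov [5] prove asymptotic lower bounds for tracking an Itô process with a continuous, non-degenerate diffusion coefficient. Several of these works allow more general targets and preferences than we do, but all of them assume a spot volatility.

More recently, Nutz and Voss [12] bounded the value of quadratic tracking problems in terms of the time regularity of the target, and Autran [4] studied the tracking of fractional Brownian motion under proportional costs. In both papers the tracking error is integrated in calendar time. Here it is integrated against $dU$, so errors are penalised most heavily just when they are created fastest. This is what changes the exponent.

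Hyper-rough Heston models are due to Jusselin and Rosenbaum [10], and their theory for $L^1$ kernels to Abi Jaber [1]. We take the frictionless solution for power utility from [2]. The test function in our lower bound is modelled on the quartic corrector for proportional costs, see Janeček and Shreve [9], with a width that moves with the clock.

### Outline

Section 2 sets up the problem. Section 3 treats general clocks, and Section 4 treats Volterra Heston models. Two auxiliary proofs are given in Appendix A.

## 2 Integrated Variance Clock Models with Price Impact

We use the probabilistic set-up of [2, Sec. 2]. In particular, the filtration $\mathbb F$ is right-continuous, and every positive martingale starting at $1$ is the density process of a probability measure.

Let $U$ be continuous and non-decreasing with $U_0=0$. Let $M,M^\perp$ be strongly orthogonal continuous local martingales starting at zero, both with quadratic variation $U$. For $\rho\in[-1,1]$, set $N=\rho M+\sqrt{1-\rho^2}M^\perp$. The bank account pays a constant rate $r>0$, and the risky asset follows
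$$\frac{dS_t}{S_t}=r\,dt+\Lambda\,dU_t+dN_t .$$
The agent has impatience rate $\delta>0$ and relative risk aversion $R\ge1$.

**Assumption 2.1.** The excess return $\Lambda$ is constant, $\pi:=\Lambda/R\in(0,1)$, and $\mathbb E[\int_0^\infty e^{-\delta t}dU_t]<\infty$.

Fix $p\in(1,2]$ and $\varepsilon>0$. An agent with wealth $X$ consumes at rate $\Xi X$, moves money into the risky asset at rate $uX$, and pays fees at rate $\frac\varepsilon p|u|^pX$. Consumption and fees are withdrawn from the two holdings in proportion to their size, at no further charge. By Itô's formula, wealth and the risky weight $\Pi$ satisfy
$$\begin{aligned}\frac{dX_t}{X_t}&=\Big(r-\Xi_t-\frac\varepsilon p|u_t|^p\Big)dt+\Pi_t(\Lambda\,dU_t+dN_t),&X_0&=1,\\ d\Pi_t&=\Pi_t(1-\Pi_t)\big((\Lambda-\Pi_t)\,dU_t+dN_t\big)+u_t\,dt,&\Pi_0&=\pi .\end{aligned}\tag{2.1}$$
A progressively measurable pair $(u,\Xi)$ is *admissible* if $\Xi\ge0$, the paths of $|u|^p+\Xi$ are locally integrable, and $\Pi$ does not explode. Leverage and short positions are allowed. Set
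$$V(u,\Xi)=\mathbb E\left[\int_0^\infty e^{-\delta t}\frac{(\Xi_tX_t)^{1-R}}{1-R}\,dt\right],\qquad V^\varepsilon=\sup_{(u,\Xi)}V(u,\Xi),$$
with utility $\log(\Xi_tX_t)$ if $R=1$. We write $V^0$ for the frictionless value, where $\Pi$ is chosen freely and there are no fees. The *utility loss* is $V^0-V^\varepsilon$.

We use the notation
$$D=\Pi-\pi,\qquad b=\Pi(1-\Pi),\qquad \bar b=\pi(1-\pi),\qquad d\ell_t=\frac12D_t^2\,dU_t+\frac\varepsilon p|u_t|^p\,dt,$$
with $\ell_0=0$. We write $dA\succeq dB$ if $A-B$ is the sum of a continuous local martingale and a non-decreasing process.

## 3 General Theory of the Utility Loss

### 3.1 Motivation and Preliminaries

Without trading, $D^2$ grows in proportion to $U$. Consider a deviation of size $\sqrt a$. Carrying it through a further $a$ units of variance costs about $a^2$. Removing it within calendar time $\tau$ costs about $\varepsilon a^{p/2}\tau^{1-p}$. The two costs balance when $1/\tau=\lambda a^{q-1}$, where
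$$\lambda=\varepsilon^{-1/(p-1)},\qquad q=\frac{p+2}{2(p-1)}\ge2 .$$
This suggests the following definition.

**Definition 3.1.** The *variance backlog* is the pathwise solution of
$$da_t=(1-a_t)\,dU_t-\lambda a_t^q\,dt,\qquad a_0=0.\tag{3.1}$$
We set
$$v^\varepsilon=\lambda a^q,\qquad U^\varepsilon=\int_0^\cdot v^\varepsilon_t\,dt,\qquad W_\varepsilon=\mathbb E\left[\int_0^\infty e^{-\delta t}a_t\,dU_t\right].$$
The *backlog rule* is the feedback control $u^\varepsilon=-\lambda a^{q-1}D$.

The process $a$ takes values in $[0,1)$ and vanishes only while $U$ does. For $p=2$, the rule reads $u^\varepsilon=-\sqrt{v^\varepsilon/\varepsilon}\,D$, so $v^\varepsilon$ takes the place of the spot variance. Since $d(a^2/2)\le a\,(dU-dU^\varepsilon)$, we have, for all $\beta,T>0$,
$$\int_0^Te^{-\beta t}a_t\,dU^\varepsilon_t\le\int_0^Te^{-\beta t}a_t\,dU_t .\tag{3.2}$$

The backlog rule is admissible and keeps $\Pi$ in $(0,1)$. Indeed, withdrawals do not affect $\Pi$. Without them, the number of shares and the cash position solve a linear ODE with continuous coefficients and non-negative off-diagonal entries, so both stay positive.

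The next lemma links utility to $\ell$. Its proof is in Appendix A.

**Lemma 3.2.** *Let $\hat{\mathbb Q}$ be locally equivalent to $\mathbb P$ and such that $\hat N=N+(\Lambda-\pi)U$ is a $\hat{\mathbb Q}$-local martingale. Let $\hat\Xi$ be continuous, adapted and bounded below by a positive constant. Let $\hat X$ be the frictionless wealth of the strategy $(\pi,\hat\Xi)$, and set $k=\exp(-\int_0^\cdot\hat\Xi_t\,dt)$. Then, for every admissible strategy,*
$$\mathbb E^{\hat{\mathbb Q}}\left[\int_0^\infty k_t\hat\Xi_t\log\frac{\hat\Xi_t\hat X_t}{\Xi_tX_t}\,dt\right]\ge\mathbb E^{\hat{\mathbb Q}}\left[\int_0^\infty k_t\,d\ell_t\right],$$
*and the negative part of the integrand on the left is integrable.*

For $R=1$ we take $\hat{\mathbb Q}=\mathbb P$ and $\hat\Xi=\delta$. The proof does not use the dynamics of $\Pi$, so it also gives the familiar fact that $(\pi,\delta)$ is optimal without frictions. Its utility is finite by Assumption 2.1. Hence
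$$\delta\big(V^0-V(u,\Xi)\big)\ge\mathbb E\left[\int_0^\infty e^{-\delta t}\,d\ell_t\right].\tag{3.3}$$
Equality holds for $(u^\varepsilon,\delta)$. In that case $\log(\hat X/X)=\ell-D\cdot N$ with $|D|\le1$, and Assumption 2.1 justifies Fubini's theorem.

### 3.2 Two-Sided Bounds

**Theorem 3.3.** *Let $R=1$ and let Assumption 2.1 hold. For every $\varepsilon>0$,*
$$\frac{\bar b^4}{128}\,W_\varepsilon\le\delta\,(V^0-V^\varepsilon)\le\delta\big(V^0-V(u^\varepsilon,\delta)\big)\le12\,W_\varepsilon .$$

The proof follows two lemmas, which are stated so as to cover power utility as well.

**Lemma 3.4.** *Let $u=u^\varepsilon$. Suppose that, under some measure and filtration,*
$$dD=b\,(dN'-RD\,dU)+u\,dt$$
*for a continuous local martingale $N'$ with $\langle N'\rangle=U$. Set $x=D^2/a$, with $0/0=0$. Let $\beta>0$, let $\zeta$ be a bounded stopping time, and put $W'=\mathbb E[\int_0^\zeta e^{-\beta t}a\,dU]$. Then*
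$$\mathbb E\left[e^{-\beta\zeta}D_\zeta^6+\int_0^\zeta e^{-\beta t}a x^3\,d(U+U^\varepsilon)\right]\le10\,W',\qquad\mathbb E\left[\int_0^\zeta e^{-\beta t}d\ell\right]\le12\,W'.$$

*Proof.* Fix $\iota>0$ and set $\tilde a=a+\iota$. By Itô's formula, the finite variation part of $D^6/\tilde a$ is
$$\left(15b^2\frac{D^4}{\tilde a}-6Rb\frac{D^6}{\tilde a}-(1-a)\frac{D^6}{\tilde a^2}\right)dU+\lambda\left(a^q\frac{D^6}{\tilde a^2}-6a^{q-1}\frac{D^6}{\tilde a}\right)dt .$$
Put $y=D^2/\tilde a$. Since $0\le b\le\frac14$ and $|D|\le1$, the first bracket is at most $\tilde a(2y^2-y^3)\le\tilde a(5-\frac12y^3)$. The $dt$-term is at most $-5\tilde a^{-2}D^6\,dU^\varepsilon$. Therefore
$$5\tilde a\,dU\succeq d\left(\frac{D^6}{\tilde a}\right)+\frac12\frac{D^6}{\tilde a^2}\,d(U+U^\varepsilon).$$
Multiply by $e^{-\beta t}$, stop at $\zeta$ or when $U$ reaches $n$, and take expectations. The stopped local martingale is a martingale because its integrand is bounded. Letting $\iota\downarrow0$ and then $n\to\infty$ gives the first inequality.

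Next, $\varepsilon\lambda^p=\lambda$ and $p(q-1)+p/2=q+1$, so $\varepsilon|u|^p\,dt=ax^{p/2}\,dU^\varepsilon$. Thus $d\ell\le a(1+x^3)\,d(U+U^\varepsilon)$. The second inequality follows from the first and (3.2). ∎

**Lemma 3.5.** *In the setting of Lemma 3.2, every admissible strategy satisfies*
$$\mathbb E^{\hat{\mathbb Q}}\left[\int_0^\infty k\,d\ell\right]\ge\frac{\bar b^4}{128}\,\mathbb E^{\hat{\mathbb Q}}\left[\int_0^\infty k\,a\,dU\right].$$

*Proof.* We have $dD=b\,(d\hat N-D\,dU)+u\,dt$. For constants $L,\gamma>0$, set
$$\Psi=-\frac{\gamma}{4L}\big((La-D^2)^+\big)^2,\qquad w=\Big(1-\frac{D^2}{La}\Big)^+,$$
with $w=0$ if $a=0$. On $\{w>0\}$ we have $D^2=La(1-w)$. By the Itô–Tanaka formula, the finite variation part of $\Psi$ is
$$\gamma a\left(-\frac L2w\,da+wDu\,dt+\mathbf 1_{\{w>0\}}\Big(\frac12b^2-\frac32(1-w)b^2-wbD^2\Big)dU\right).$$
Let $p'=p/(p-1)\ge2$, so that $3p'/2=q+1$. Young's inequality gives $\frac\varepsilon p|u|^p+zu\ge-\frac{\lambda}{p'}|z|^{p'}$. Taking $z=\gamma awD$ and using $da\le dU-dU^\varepsilon$, we obtain
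$$\begin{aligned}d\ell+d\Psi\succeq{}&\frac12D^2\,dU+\gamma a\mathbf 1_{\{w>0\}}\Big(\frac12b^2-\frac32(1-w)b^2-wbD^2\Big)dU\\&+\frac{\gamma L}2aw\,(dU^\varepsilon-dU)-\frac1{p'}\Big(\gamma w\sqrt{L(1-w)}\Big)^{p'}a\,dU^\varepsilon .\end{aligned}\tag{3.4}$$

Choose $\gamma=L=\bar b^2/8$. Then $\frac1{p'}(\gamma w\sqrt L)^{p'}\le\frac12\gamma Lw$, so the coefficient of $dU^\varepsilon$ is non-negative.

On $\{w>0\}$ we have $|D|\le\bar b/2$, and hence $\bar b/2\le b\le\frac14$. There, the coefficient of $dU$ is at least
$$\Big(\frac12-\frac3{32}-\frac L4\Big)D^2+La\Big(\frac{\bar b^2}8-\frac L2\Big)\ge\frac{L^2}2a .$$
On $\{w=0\}$ it equals $\frac12D^2\ge\frac L2a\ge\frac{L^2}2a$. Thus $d\ell+d\Psi\succeq\frac12L^2a\,dU$.

Since $\Psi\le0=\Psi_0$ and $k$ is decreasing, integration by parts gives $\int_0^tk\,d\Psi\le0$. Integrating against $k$, localising and using monotone convergence proves the claim. ∎

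*Proof of Theorem 3.3.* The lower bound follows from (3.3) and Lemma 3.5. The upper bound follows from the equality case of (3.3) and Lemma 3.4, with $N'=N$, $\beta=\delta$ and $\zeta\uparrow\infty$. ∎

### 3.3 The Small-Cost Limit

If $U=\int_0^\cdot\sigma_t^2\,dt$ a.s. for some measurable process $\sigma\ge0$, set
$$I=\mathbb E\left[\int_0^\infty e^{-\delta t}\sigma_t^{6p/(p+2)}\,dt\right].$$
Otherwise, set $I=\infty$.

**Theorem 3.6.** *Let $R=1$ and let Assumption 2.1 hold.*

1. *If $I<\infty$, then $V^0-V^\varepsilon=O(\varepsilon^{2/(p+2)})$. If $I=\infty$, then $\varepsilon^{-2/(p+2)}(V^0-V^\varepsilon)\to\infty$ as $\varepsilon\downarrow0$.*
2. *If $p=2$, then*
$$\lim_{\varepsilon\downarrow0}\frac{V^0-V^\varepsilon}{\sqrt\varepsilon}=\lim_{\varepsilon\downarrow0}\frac{V^0-V(u^\varepsilon,\delta)}{\sqrt\varepsilon}=\frac{\pi^2(1-\pi)^2}{2\delta}\,I\in[0,\infty].$$

We first identify the limit of the backlog. Let $\mu=e^{-\delta t}dt\otimes\mathbb P$ and $\bar p=1+1/q=3p/(p+2)$. Write $\|\cdot\|$ for the norm of $L^{\bar p}(\mu)$, and $v=\sigma^2$ when $\sigma$ exists.

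**Lemma 3.7.** *As $\varepsilon\downarrow0$, $\varepsilon^{-2/(p+2)}W_\varepsilon\to I$. If $I<\infty$, then $\|v^\varepsilon-v\|\to0$.*

*Proof.* We have $a=\varepsilon^{2/(p+2)}(v^\varepsilon)^{1/q}$. Hence (3.2) gives
$$\|v^\varepsilon\|^{\bar p}\le\varepsilon^{-2/(p+2)}W_\varepsilon=\mathbb E\left[\int_0^\infty e^{-\delta t}(v^\varepsilon)^{\bar p-1}\,dU\right].$$
If $I<\infty$, the right-hand side is at most $\|v^\varepsilon\|^{\bar p-1}\|v\|$. As $v^\varepsilon$ is bounded, this yields $\|v^\varepsilon\|\le\|v\|$ and $\varepsilon^{-2/(p+2)}W_\varepsilon\le I$.

Conversely, suppose that $\varepsilon^{-2/(p+2)}W_\varepsilon\to I'<\infty$ along a sequence. Along a subsequence, $v^\varepsilon$ converges weakly to some $v'$ with $\|v'\|^{\bar p}\le I'$. By (3.1),
$$U_t-\int_0^tv_s^\varepsilon\,ds=a_t+\int_0^ta\,dU .$$
The right-hand side tends to zero in $L^1(\mu)$: the first term because $\|v^\varepsilon\|$ is bounded, and the second because its norm is $W_\varepsilon/\delta$. The map $f\mapsto\int_0^\cdot f\,ds$ is bounded on $L^1(\mu)$, and hence weakly continuous. So $U=\int_0^\cdot v'\,ds$ $\mu$-a.e., and by continuity a.s. for all $t$. Thus $I\le I'$, which proves the first claim.

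If $I<\infty$, the same argument shows that $v^\varepsilon\to v$ weakly. Since $\|v^\varepsilon\|\le\|v\|$, uniform convexity gives strong convergence. ∎

*Proof of Theorem 3.6.* Part 1 follows from Theorem 3.3 and Lemma 3.7. For part 2, we may assume that $I<\infty$. Set
$$e_1=\mathbb E\left[\int_0^\infty e^{-\delta t}a\,|v^\varepsilon-v|\,dt\right],\qquad e_2=\mathbb E\left[\int_0^\infty e^{-\delta t}a^{3/2}\,dU\right].$$
As $a=\sqrt{\varepsilon v^\varepsilon}$, Hölder's inequality gives
$$e_1\le\sqrt\varepsilon\,\|v^\varepsilon\|^{1/2}\|v^\varepsilon-v\|,\qquad e_2\le\sqrt\varepsilon\,\|v^\varepsilon\|^{1/2}\|\sqrt a\,v\|.$$
Since $a\le1$ and $a\to0$ in $\mu$-measure, both are $o(\sqrt\varepsilon)$.

**Step 1: Lower bound.** Take $\gamma=1$ and $L\ge1$ in (3.4). Its second line is at least
$$-\frac L2w^2(1-w)\,a\,dU-La\,|v^\varepsilon-v|\,dt .$$
On $\{w>0\}$ we have $|D|\le\sqrt{La}$. Replacing $b$ by $\bar b$, we see that the resulting coefficient of $dU$ is at least
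$$a\Big(\frac L2(1-w)^2-\frac32(1-w)\bar b^2+\frac12\bar b^2-C_L\sqrt a\Big)\ge a\Big(\frac12\bar b^2-\frac1L-C_L\sqrt a\Big),$$
where $C_L$ depends only on $L$. The last bound also holds on $\{w=0\}$, where $D^2\ge a$. Integrating as in Lemma 3.5 and using (3.3), we obtain
$$\delta\,(V^0-V^\varepsilon)\ge\Big(\frac12\bar b^2-\frac1L\Big)W_\varepsilon-C_Le_2-Le_1 .$$
Now divide by $\sqrt\varepsilon$, let $\varepsilon\downarrow0$, and then let $L\to\infty$.

**Step 2: Upper bound.** Under the backlog rule, $2\,d\ell=D^2\,d(U+U^\varepsilon)$ and $aDu\,dt=-D^2\,dU^\varepsilon$. Itô's formula gives
$$ab^2\,dU+2D^2(dU-dU^\varepsilon)\succeq2\,d\ell+d(aD^2).$$
Moreover, $b^2\le\bar b^2+|D|$, $D^2=ax$, and $\int_0^Te^{-\delta t}d(aD^2)\ge0$. Hölder's inequality and Lemma 3.4 therefore yield
$$\begin{aligned}2\delta\big(V^0-V(u^\varepsilon,\delta)\big)&\le\bar b^2W_\varepsilon+\mathbb E\left[\int_0^\infty e^{-\delta t}\Big(a\sqrt{ax}\,dU+2ax\,|v^\varepsilon-v|\,dt\Big)\right]\\&\le\bar b^2W_\varepsilon+(11W_\varepsilon e_2)^{1/2}+2(10W_\varepsilon)^{1/3}e_1^{2/3}.\end{aligned}$$
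The last two terms are $o(\sqrt\varepsilon)$, and Lemma 3.7 completes the proof. ∎

## 4 Application to Volterra Heston Models with $L^1$ Kernels

### 4.1 Setting

We consider the model of [2, Sec. 5.1], in which
$$U_t=\int_0^tg_0(s)\,ds+\int_0^tK(t-s)(-\kappa U_s+\nu M_s)\,ds,\qquad g_0(t)=Y_0+\kappa\theta\int_0^tK(s)\,ds,\tag{4.1}$$
with $Y_0,\kappa,\theta,\nu>0$. Here $M^\perp=W^\perp_U$ for a Brownian motion $W^\perp$ independent of $M$, and $\mathbb F=\mathbb F^M\vee\mathbb F^{M^\perp}$.

The kernel $K\in L^1_{\rm loc}$ is assumed to satisfy the conditions imposed there, which ensure weak existence. They hold for every non-zero completely monotone kernel in $L^1_{\rm loc}$. Our estimates for the clock use only that $K$ is non-negative and non-increasing, and that $\mathbb E[U_T]<\infty$ for all $T$, see [1, Lem. 3.1]. Taking expectations in (4.1) shows that $\mathbb E[U_T]$ grows at most quadratically, so the integrability in Assumption 2.1 holds.

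For $\tau\in(0,1]$, define
$$m(\tau)=\tau+\Big(\int_0^\tau K\Big)^2+\tau\int_\tau^1K^2 .$$
Since $\tau K(\tau)\le\int_0^\tau K$, this continuous function is strictly increasing with $m(0+)=0$. For small $\varepsilon$, we can therefore define $\tau_\varepsilon$ and $m_\varepsilon=m(\tau_\varepsilon)$ by
$$\tau_\varepsilon^{\,p-1}\,m_\varepsilon^{(4-p)/2}=\varepsilon .\tag{4.2}$$
We write $\asymp$ when the ratio of the two sides is bounded and bounded away from zero as the argument tends to zero.

**Theorem 4.1.** *In the model (4.1), let $\Lambda/R\in(0,1)$. Assume that either*

- *(a) $R=1$ and $\rho\in[-1,1]$, or*
- *(b) $R>1$, $\rho=0$, and $\int_0^\tau K=O(\tau^\alpha)$ as $\tau\downarrow0$ for some $\alpha\in(0,1]$.*

*Then $V^0-V^\varepsilon\asymp m_\varepsilon$.*

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, the loss is $O(\varepsilon^{2/(p+2)})$ if and only if $K\in L^2_{\rm loc}$. For $K(t)=t^{h-1/2}/\Gamma(h+\frac12)$,*
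$$V^0-V^\varepsilon\asymp\begin{cases}\varepsilon^{\frac2{p+2}},&0<h\le\frac12,\\[2pt]\big(\varepsilon\log^{p-1}(1/\varepsilon)\big)^{\frac2{p+2}},&h=0,\\[2pt]\varepsilon^{\frac{2(2h+1)}{p+2+2(4-p)h}},&-\frac12<h<0.\end{cases}$$

*Proof.* By (4.2), $m_\varepsilon^{(p+2)/2}=\varepsilon\,(m_\varepsilon/\tau_\varepsilon)^{p-1}$. The ratio $m(\tau)/\tau$ is bounded if $K\in L^2_{\rm loc}$ and tends to infinity otherwise. In the three fractional cases, $m(\tau)$ is of order $\tau$, $\tau\log(1/\tau)$ and $\tau^{2h+1}$, respectively. ∎

### 4.2 The Logarithmic Case

Given $\tau>0$, write $I_j=(j\tau,(j+1)\tau]$ and $\Delta_j=U_{(j+1)\tau}-U_{j\tau}$. The first lemma is pathwise and holds for any clock.

**Lemma 4.3.** *Let $\tau>0$ and $m\in(0,1]$ satisfy $\tau^{p-1}m^{(4-p)/2}=\varepsilon$. Then, for every $n\in\mathbb N$,*
$$\frac1{15}\sum_{j<n}\Delta_j(\Delta_j\wedge m)\le\int_0^{n\tau}a\,dU\le m\,U_{n\tau}+5\sum_{j<n}\Delta_j^2 .$$

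*Proof.* The hypothesis says that $\lambda m^{q-1}=1/\tau$. Hence $\lambda a^q\ge(a-m)/\tau$, and for $t\in I_j$,
$$a_t\le m+\int_0^te^{-(t-s)/\tau}\,dU_s\le m+\sum_{i\le j}e^{1-(j-i)}\Delta_i .$$
The upper bound follows from Young's convolution inequality, since $e/(1-e^{-1})<5$.

For the lower bound, we claim that $a_t\ge e^{-2}\big((U_t-U_{j\tau})\wedge m\big)$ for $t\in I_j$. We may assume that $a_t<m$. Let $t_0$ be the smallest time in $[j\tau,t]$ such that $a\le m$ on $[t_0,t]$ and $U_t-U_{t_0}\le m$. On this interval, $da\ge dU-a\,(dU+ds/\tau)$, and the measure $dU+ds/\tau$ has mass at most $2$. Thus
$$a_t\ge e^{-2}(a_{t_0}+U_t-U_{t_0}).$$
By minimality, $t_0=j\tau$, $a_{t_0}=m$ or $U_t-U_{t_0}=m$, which proves the claim. Integrating it gives $\int_{I_j}a\,dU\ge\frac1{2e^2}\Delta_j(\Delta_j\wedge m)$. ∎

The next lemma explains the function $m$. It is the size of a variance increment over a window of length $\tau$, when windows are weighted by the variance they contain.

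**Lemma 4.4.** *Let $\tau\in(0,1]$ and $m=m(\tau)$.*

1. *For each $n\in\mathbb N$ there is a constant $C_n$, independent of $\tau$, such that for $T\ge1$ and $0\le t\le T-\tau$,*
$$\mathbb E[(U_{t+\tau}-U_t)^n]\le C_nT^{C_n}\,\tau\,m^{n-1}.$$
2. *There are $c>0$ and $T_0\in(0,1]$, independent of $\tau$, such that $\mathbb E[\Delta_j^2]\ge c\,\tau m$ whenever $I_j\subset[T_0/2,T_0]$.*

*Proof.* For bounded measurable $f$ on $[0,T]$, set $\tilde f(s)=\int_s^TK(t-s)f(t)\,dt$. Then, with all integrals over $[0,T]$,
$$\int f\,dU+\kappa\int\tilde f\,dU=\int fg_0\,dt+\nu\int\tilde f\,dM.\tag{4.3}$$
For $f=\mathbf 1_{[0,t]}$, this is (4.1) after integration by parts. The general case follows by a monotone class argument. If $f\ge0$, it implies
$$0\le\int f\,dU\le g_0(T)\|f\|_1+\nu\int\tilde f\,dM,\qquad\mathbb E\left[\int f\,dU\right]\le g_0(T)\|f\|_1.\tag{4.4}$$

**Step 1: Upper bounds.** Let $\mathcal C$ be the class of measurable $f:[0,T]\to[0,1]$ with $\|f\|_1\le\tau$. For $f\in\mathcal C$, monotonicity of $K$ gives $\tilde f\le\int_0^\tau K\le\sqrt m$. Splitting $K$ at $\tau$ and applying Young's inequality gives
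$$\|\tilde f\|_2^2\le2\tau\Big(\int_0^\tau K\Big)^2+2\tau^2\int_\tau^TK^2\le CT\tau m$$
for a constant $C\ge1$. Hence $\tilde f^2/(CTm)$ again belongs to $\mathcal C$.

Set $A_n=\sup_{f\in\mathcal C}\mathbb E[(\int f\,dU)^n]$. Note that $g_0$ grows at most linearly. By (4.4) and the Burkholder–Davis–Gundy inequality,
$$A_1\le g_0(T)\,\tau,\qquad A_{2n}\le C'_nT^{2n}\big(\tau^{2n}+m^nA_n\big).$$
Since $\tau\le m$, induction gives $A_n\le C_nT^{C_n}\tau m^{n-1}$ when $n$ is a power of two. Hölder interpolation gives the remaining $n$.

**Step 2: Lower bound.** Put $g^*=g_0(1)$. Choose $T_0\le1$ so small that $\chi=\kappa\int_0^{T_0}K$ satisfies $\chi g^*\le Y_0/2$ and $\chi^2g^*\le Y_0/8$. We use (4.3) with $T=T_0$. Young's inequality gives $\kappa\|\tilde f\|_i\le\chi\|f\|_i$ for $i=1,2$. So (4.3) and (4.4) yield
$$\mathbb E\left[\int f\,dU\right]\ge\frac{Y_0}2\|f\|_1\qquad\text{for }f\ge0.\tag{4.5}$$
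Take $f=\mathbf 1_{I_j}$ and $\phi=\tilde f$. By (4.5), (4.4) and Itô's isometry,
$$\Big\|\int\phi\,dM\Big\|_{L^2(\mathbb P)}\ge\sqrt{Y_0/2}\,\|\phi\|_2,\qquad\kappa\Big\|\int\phi\,dU\Big\|_{L^2(\mathbb P)}\le\chi g^*\tau+\chi\nu\sqrt{g^*}\,\|\phi\|_2 .$$
Inserting these in (4.3) gives
$$\|\Delta_j\|_{L^2(\mathbb P)}\ge\nu\sqrt{Y_0/8}\,\|\phi\|_2-(1+\chi)g^*\tau .$$
Also $\|\Delta_j\|_{L^2(\mathbb P)}\ge Y_0\tau/2$ by (4.5). Together, these show that $\mathbb E[\Delta_j^2]\ge c'(\|\phi\|_2^2+\tau^2)$ for some $c'>0$.

On the first half of $I_j$ we have $\phi\ge\frac12\int_0^\tau K$. For $s\le j\tau$ we have $\phi(s)\ge\tau K((j+1)\tau-s)$. Therefore
$$\|\phi\|_2^2\ge\frac\tau8\Big(\int_0^\tau K\Big)^2+\tau^2\int_\tau^{T_0/2}K^2 .$$
Since $\int_{T_0/2}^1K^2$ is a finite constant, the claim follows. ∎

**Proposition 4.5.** *The backlog of the clock (4.1) has the following properties as $\varepsilon\downarrow0$.*

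1. *For all $\beta>0$ and $n\in\mathbb N$, $\big\|\int_0^\infty e^{-\beta t}a\,dU\big\|_{L^n(\mathbb P)}=O(m_\varepsilon)$.*
2. *For every a.s. positive random variable $G$, $\liminf m_\varepsilon^{-1}\,\mathbb E\big[G\int_0^1a\,dU\big]>0$.*

*Proof.* Take $\tau=\tau_\varepsilon$ and $m=m_\varepsilon$, with $\varepsilon$ so small that $m\le1$.

For part 1, fix $T\in\mathbb N$ and sum over the blocks that meet $[0,T]$. Jensen's inequality with weights proportional to $\Delta_j$ gives $(\sum\Delta_j^2)^{2n}\le U_{T+1}^{2n-1}\sum\Delta_j^{2n+1}$. By the Cauchy–Schwarz inequality and Lemma 4.4,
$$\mathbb E\Big[\Big(\sum\Delta_j^2\Big)^n\Big]\le\mathbb E\big[U_{T+1}^{2n-1}\big]^{1/2}\,\mathbb E\Big[\sum\Delta_j^{2n+1}\Big]^{1/2}\le CT^Cm^n .$$
Here we used that the moments of $U_T$ grow polynomially, which follows from Lemma 4.4 with unit windows. Lemma 4.3 now gives $\|\int_0^Ta\,dU\|_{L^n(\mathbb P)}\le CT^Cm$, after enlarging $C$. Multiply by $e^{-\beta(T-1)}$ and sum over $T$.

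For part 2, note that for every $A\ge1$,
$$A\,\Delta_j(\Delta_j\wedge m)\ge\Delta_j^2-\frac{\Delta_j^3}{Am}.$$
For a sufficiently large fixed $A$, Lemma 4.4 shows that the right-hand side has mean at least $c\tau m/2$ whenever $I_j\subset[T_0/2,T_0]$. The number of such blocks is of order $1/\tau$. Hence
$$Q_\varepsilon=\frac1m\sum_{I_j\subset[0,1]}\Delta_j(\Delta_j\wedge m)$$
satisfies $\mathbb E[Q_\varepsilon]\ge c_1>0$ for small $\varepsilon$, as well as $0\le Q_\varepsilon\le U_1$. Choose $y>0$ with $\mathbb E[U_1\mathbf 1_{\{G<y\}}]\le c_1/2$. Then $\mathbb E[GQ_\varepsilon]\ge yc_1/2$, and Lemma 4.3 gives the claim. ∎

*Proof of Theorem 4.1 in case (a).* Proposition 4.5 gives $W_\varepsilon\asymp m_\varepsilon$. Now apply Theorem 3.3. ∎

### 4.3 The Power Case

Let $R>1$ and $\rho=0$, so that $N=M^\perp$. The cumulative myopic consumption of [2] is $H_t=\eta_0t+\eta_1U_t$, where $\eta_0=(\delta+(R-1)r)/R$ and $\eta_1=(R-1)\pi^2/2$. We use the following facts from [2, Thms. 3.4, 4.1, 5.3, Rem. 4.2] and the proofs of these results.

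There is a continuous $\mathbb F^M$-adapted solution $F$ of the IVC-BSDE
$$dF=-RF^{1-1/R}\,dt+RF\,dH+Z^F\,dM\tag{4.6}$$
with $J^R\le F\le\eta_0^{-R}$, where $J_t=\mathbb E[\int_t^\infty e^{-(H_s-H_t)}ds\mid\mathcal F_t]$. The frictionless value is $V^0=F_0/(1-R)$, and it is attained by the weight $\pi$ and the consumption rate $\hat\Xi=F^{-1/R}$. The processes
$$\mathcal L=\mathcal E\Big(\frac{Z^F}F\cdot M\Big),\qquad\hat{\mathcal L}=\mathcal L\;\mathcal E\big((1-R)\pi N\big)$$
are martingales. With $k$ and $\hat X$ as in Lemma 3.2,
$$e^{-\delta t}(\hat\Xi_t\hat X_t)^{1-R}=F_0\,k_t\hat\Xi_t\hat{\mathcal L}_t.\tag{4.7}$$

We need one further estimate, which is proved in Appendix A.

**Lemma 4.6.** *In case (b), set $\beta=\eta_0/2$ and $\Gamma_t=\exp\big(-RH_t+(R-1)\int_0^t\hat\Xi_s\,ds\big)$. Then $\Gamma^*=\sup_{t\ge0}e^{\beta t}\Gamma_t$ has a finite moment of some order greater than one.*

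*Proof of Theorem 4.1 in case (b).* **Step 1: Lower bound.** Let $\hat{\mathbb Q}$ have density process $\hat{\mathcal L}$. By Girsanov's theorem, it satisfies the hypothesis of Lemma 3.2. Use (4.7), the identity $\int_0^\infty k\hat\Xi\,dt=1$, and the inequality $y^{1-R}\ge1-(R-1)\log y$. For every admissible strategy, they give
$$V^0-V(u,\Xi)\ge F_0\,\mathbb E^{\hat{\mathbb Q}}\left[\int_0^\infty k\hat\Xi\log\frac{\hat\Xi\hat X}{\Xi X}\,dt\right]\ge\frac{F_0\bar b^4}{128}\,\mathbb E\left[\hat{\mathcal L}_1k_1\int_0^1a\,dU\right],$$
where the last step uses Lemmas 3.2 and 3.5. By Proposition 4.5, the right-hand side is at least a positive multiple of $m_\varepsilon$.

**Step 2: A stopped strategy.** Follow $(u^\varepsilon,\hat\Xi)$ until
$$\zeta=\inf\{t:|D_t|\ge\bar b/2\ \text{ or }\ \ell_t\ge1\}.$$
Afterwards, use $u=0$ and $\Xi=\eta_0$. Set $P_t=e^{-\delta t}X_t^{1-R}$. Below, $C$ denotes constants that do not depend on $\varepsilon$ or $T$.

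After $\zeta$, wealth is at least the cash holding. This starts from at least $\bar bX_\zeta/2$ and grows at rate $r-\eta_0$. Hence
$$\int_\zeta^\infty e^{-\delta t}(\Xi X)^{1-R}\,dt\le\eta_0^{-R}(\bar b/2)^{1-R}P_\zeta\mathbf 1_{\{\zeta<\infty\}}.$$
Before $\zeta$, Itô's formula gives
$$P=\Gamma e^{A}\,\mathcal E\big((1-R)\Pi\cdot N\big),\qquad dA=(R-1)\Big(\frac R2D^2\,dU+\frac\varepsilon p|u|^p\,dt\Big)\le R^2\,d\ell,\tag{4.8}$$
with $A_0=0$. By (4.6) and $\langle M,N\rangle=0$, the process
$$PF+\int_0^\cdot e^{-\delta t}(\hat\Xi X)^{1-R}\,dt-\int_0^\cdot PF\,dA$$
is a local martingale up to $\zeta$. Since $PF\ge0$ and $F$ is bounded, localisation yields
$$V^0-V^\varepsilon\le C\,\mathbb E\left[\int_0^\zeta P\,d\ell+P_\zeta\mathbf 1_{\{\zeta<\infty\}}\right].\tag{4.9}$$

**Step 3: Conditioning on the clock.** Enlarge the filtration initially by $\mathcal F^M_\infty$. As $W^\perp$ is independent of $M$, the process $N=W^\perp_U$ remains a local martingale. Write $\mathcal E_t$ for the stochastic exponential in (4.8). Since $\Pi$ is bounded, Novikov's condition holds conditionally, so $\mathbb E[\mathcal E_T\mid\mathcal F^M_\infty]=1$.

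Fix $T>0$ and define $d\mathbb P'=\Gamma^*\mathcal E_T\,d\mathbb P/\mathbb E[\Gamma^*]$. Under $\mathbb P'$, the process $N'=N+(R-1)\int_0^\cdot\Pi\,dU$ is a local martingale on $[0,T]$, and
$$dD=b\,(dN'-RD\,dU)+u\,dt.$$
Thus Lemma 3.4 applies up to $\zeta\wedge T$. For $t\le\zeta$, (4.8) gives $P_t\le e^{R^2}\Gamma^*e^{-\beta t}\mathcal E_t$. On $\{\zeta\le T\}$, the definition of $\zeta$ gives
$$e^{-\beta\zeta}\le\int_0^\zeta e^{-\beta t}\,d\ell+(2/\bar b)^6e^{-\beta\zeta}D_\zeta^6 .$$
Consequently,
$$\begin{aligned}\mathbb E\left[\int_0^{\zeta\wedge T}P\,d\ell+P_\zeta\mathbf 1_{\{\zeta\le T\}}\right]&\le C\,\mathbb E[\Gamma^*]\;\mathbb E^{\mathbb P'}\left[\int_0^{\zeta\wedge T}e^{-\beta t}\,d\ell+e^{-\beta(\zeta\wedge T)}D_{\zeta\wedge T}^6\right]\\&\le C\,\mathbb E\left[\Gamma^*\int_0^Te^{-\beta t}a\,dU\right].\end{aligned}$$
The last step uses Lemma 3.4 and the $\mathcal F^M_\infty$-measurability of $a$ and $U$. Let $T\to\infty$. By Hölder's inequality, Lemma 4.6 and Proposition 4.5, the right-hand side of (4.9) is $O(m_\varepsilon)$. ∎

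### 4.4 Comparative Statics in the Hurst Parameter

If $Y_0=\theta$, then $\mathbb E[U_t]=\theta t$ for every kernel. A logarithmic investor then has the same frictionless value and the same frictionless strategy for every $h$. With price impact, Corollary 4.2 separates these markets. Table 4.1 lists the exponent of $\varepsilon$ in the loss.

| | $h>0$ | $h=-0.1$ | $h=-0.25$ | $h=-0.4$ |
|---|---|---|---|---|
| $p=2$ | $1/2$ | $4/9$ | $1/3$ | $1/6$ |
| $p=3/2$ | $4/7$ | $8/15$ | $4/9$ | $4/15$ |

*Table 4.1: Exponent of the utility loss for the fractional kernel.*

For fixed $p$, the exponent tends to zero as $h\downarrow-\frac12$. Variance then arrives in ever shorter bursts, and additional liquidity helps very little. For fixed $h$, the exponent tends to $2/3$ as $p\downarrow1$. This is the exponent for proportional costs [9], which do not depend on the speed of trading.

*Remark 4.7.* For $K\notin L^2_{\rm loc}$, we have determined the order of the loss but not a leading constant. We have also not treated $R<1$, or $R>1$ with $\rho\ne0$. With non-zero correlation, the frictionless target contains the hedging term $Z^F/F$, whose path regularity would be needed.

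## A Auxiliary Results and Proofs

*Proof of Lemma 3.2.* All expectations are under $\hat{\mathbb Q}$. Set $\bar X=X/\hat X$, and let $y=\Xi\bar X/\hat\Xi$ be the ratio of the two consumption streams. Then
$$d\log\bar X=(\hat\Xi-\Xi)\,dt-d\ell+D\,d\hat N .$$
It follows that $k\bar X+\int_0^\cdot k\hat\Xi y\,dt$ is a non-negative local supermartingale. Hence, for every bounded stopping time $\zeta$,
$$\mathbb E\left[\int_\zeta^\infty k\hat\Xi\,y\,dt\;\Big|\;\mathcal F_\zeta\right]\le k_\zeta\bar X_\zeta .$$
Taking $\zeta=0$ and using $(\log y)^+\le y$ proves the integrability claim. Next, $-\log y\ge-\log\bar X_\zeta+1-y/\bar X_\zeta$ and $\int_\zeta^\infty k\hat\Xi\,dt=k_\zeta$. Therefore
$$\mathbb E\left[-\int_\zeta^\infty k\hat\Xi\log y\,dt\;\Big|\;\mathcal F_\zeta\right]\ge-k_\zeta\log\bar X_\zeta .\tag{A.1}$$
On the other hand, the product rule gives
$$-\int_0^\zeta k\hat\Xi\log y\,dt-k_\zeta\log\bar X_\zeta=\int_0^\zeta k\Big(\Xi-\hat\Xi-\hat\Xi\log\frac{\Xi}{\hat\Xi}\Big)dt+\int_0^\zeta k\,d\ell-\int_0^\zeta kD\,d\hat N.\tag{A.2}$$
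The first integrand on the right is non-negative. Choose bounded stopping times $\zeta_n\uparrow\infty$ up to which $\log\bar X$ and the stochastic integral are bounded. By (A.1) and (A.2),
$$\mathbb E\left[-\int_0^\infty k\hat\Xi\log y\,dt\right]\ge\mathbb E\left[\int_0^{\zeta_n}k\,d\ell\right].$$
Monotone convergence completes the proof. ∎

*Proof of Lemma 4.6.* By (4.6), $F_t=F_0\mathcal L_t\exp(RH_t-R\int_0^t\hat\Xi\,ds)$. Hence $\Gamma=e^{-H}(F_0\mathcal L)^{1-1/R}\,\hat\Xi^{R-1}$. As $H_t\ge2\beta t$,
$$\Gamma^*\le\Big(F_0\sup_t\mathcal L_t\Big)^{1-1/R}\,\sup_te^{-\beta t}\hat\Xi_t^{R-1}.$$
The maximal inequality gives $\mathbb P(\sup_t\mathcal L_t>z)\le1/z$. So the first factor has finite moments of all orders below $R/(R-1)$. By Hölder's inequality, it suffices to show that the second factor has all moments. For this, it is enough that every moment of $\sup_{t\le T}\hat\Xi_t$ grows at most polynomially in $T$.

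We have $\tau\int_\tau^1K^2\le\big(\int_0^\tau K\big)\big(\int_0^1K\big)$, so the assumption on $K$ gives $m(\tau)\le C\tau^\alpha$. By Lemma 4.4 and Kolmogorov's continuity criterion, every moment of
$$\Theta_T=\sup_{t\le T,\ 0<\tau\le1}\tau^{-\alpha/2}(U_{t+\tau}-U_t)$$
grows at most polynomially in $T$. By Doob's inequality, the same holds for $\Theta_T^*=\sup_t\mathbb E[\Theta_T\mid\mathcal F_t]$. For $t\le T$, Jensen's inequality gives
$$J_t\ge\int_0^1\exp\big(-\eta_0-\eta_1\Theta^*_T\,\tau^{\alpha/2}\big)\,d\tau\ge e^{-\eta_0-\eta_1}(1+\Theta_T^*)^{-2/\alpha}.$$
Since $\hat\Xi\le1/J$, the claim follows. ∎

## References

[1] E. Abi Jaber. Weak existence and uniqueness for affine stochastic Volterra equations with $L^1$-kernels. *Bernoulli* 27 (2021).

[2] E. Abi Jaber, F. Gutekunst, M. Herdegen and D. Hobson. Optimal investment and consumption in financial markets with integrated variance clocks. arXiv:2609.26349 (2026).

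[3] R. Almgren and N. Chriss. Optimal execution of portfolio transactions. *Journal of Risk* 3 (2001).

[4] A. Autran. Singular tracking of fractional Brownian motion under proportional costs. arXiv:2611.01727 (2026).

[5] J. Cai, M. Rosenbaum and P. Tankov. Asymptotic lower bounds for optimal tracking: a linear programming approach. *Annals of Applied Probability* 27 (2017).

[6] T. Cayé, M. Herdegen and J. Muhle-Karbe. Trading with small nonlinear price impact. *Annals of Applied Probability* 30 (2020).

[7] P. Guasoni and M. Weber. Dynamic trading volume. *Mathematical Finance* 27 (2017).

[8] P. Guasoni and M. Weber. Nonlinear price impact and portfolio choice. *Mathematical Finance* 30 (2020).

[9] K. Janeček and S. Shreve. Asymptotic analysis for optimal investment and consumption with transaction costs. *Finance and Stochastics* 8 (2004).

[10] P. Jusselin and M. Rosenbaum. No-arbitrage implies power-law market impact and rough volatility. *Mathematical Finance* 30 (2020).

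[11] L. Moreau, J. Muhle-Karbe and H. M. Soner. Trading with small price impact. *Mathematical Finance* 27 (2017).

[12] M. Nutz and M. Voss. The convergence rate of stochastic tracking with application to optimal execution. arXiv:2608.29468 (2026).
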